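# On Maximum Stable Throughput of a Primary User With Weak Cooperating Secondary Users in Fast Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask how much $L$ secondary users can raise the stable throughput of a primary user when arbitrary coding and relaying are allowed. Links undergo Rayleigh fading that is independent across symbols and known only at receivers. Feedback is sent only at the ends of long frames. We focus on the power-limited regime, where neither the direct signal nor the total secondary power at the primary destination exceeds the noise. For secondary users that do not hear each other, we determine the maximum stable throughput for arbitrary link gains, up to a factor polylogarithmic in $L$ and the gains. If all two-hop links have signal-to-noise ratio $s\in[L^{-a},L^{-1}]$, with $a$ fixed, and the direct link is no stronger, the answer is $sL^{1/2+o(1)}$. The cut-set bound is of order $sL$. If secondary users also hear each other at signal-to-noise ratio $s$, repeated voting attains the cut-set bound within a factor $O(\log L)$. We prove that this is impossible when their mutual links are polynomially weaker.

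## I. Introduction

In a cognitive radio network, secondary users (SUs) transmit while the queue of the primary user (PU) is empty. They therefore benefit from relaying PU traffic [1]–[4]. The value of such cooperation is governed by the largest rate at which the PU queue can be served. This rate fixes both the load that the PU can carry and the idle time left to the SUs.

Kulkarni and Banerjee [1] studied a PU assisted by $L$ SUs over weak Rayleigh fading links. SUs that decode a failed packet retransmit it as a virtual antenna array, without beamforming. The authors computed the throughput of three such protocols as a function of $L$. For tractability, they assumed that SUs do not receive packets from one another's retransmissions. Two questions remain. How much can $L$ SUs contribute under the best possible cooperation method? And how much is lost when they do not listen to each other?

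### A. Main results

We answer both questions, up to logarithmic factors, for fast fading with receiver-only channel knowledge and no feedback within a frame. Let $g_j$ and $h_j$ be the signal-to-noise ratios (SNRs) from the PU source to SU $j$ and from SU $j$ to the PU destination. Let $d$ be the SNR of the direct link, $c$ the SNR between two SUs, and $\mu^*$ the maximum stable throughput. For positive vectors $g,h$, define

$$\tau(g,h)=\max\Big\{\theta>0:\ \sum_{j=1}^L\min\Big(1,\frac{g_j}{\theta}\Big)\min\Big(1,\frac{h_j}{\theta}\Big)\ge1\Big\}.\tag{1}$$

Our contributions are as follows.

- We prove an upper bound on $\mu^*$ that holds for all gains and all cooperation methods, including interactive ones (Theorem 4).
- If $d\le1$, $\sum_jh_j\le1$ and $c\le\min_jh_j/L$, we show that $\mu^*$ equals $d+\tau(g,h)$ up to a factor polylogarithmic in $L$ and the gains (Theorem 5).
- If $g_j=h_j=s\in[L^{-a},L^{-1}]$ for fixed $a$, and $d\le s$, the gain $\mu^*/s$ is $L^{1/2+o(1)}$ for $c\le s/L$ and $L^{1-o(1)}$ for $c\ge s$. For $c=sL^{-\delta}$ with fixed $\delta>0$, it is polynomially smaller than $L$. In comparison, the protocols of [1] have gain at most $\log(L+1)$.
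- The main tool is a comparison of channels (Claim 3). Up to a small error, the fading superposition of arbitrarily dependent SU signals is no more informative than separate digital messages from the SUs. The rate of each message is essentially a polylogarithmic multiple of that SU's received power.

### B. Related work

Optimal packet-level cooperation policies were obtained in [4]. At the signal level, our network with $c=d=0$ is a fading version of Schein's parallel relay network [5]. Niesen and Diggavi [6] approximated its capacity for fixed, known gains. In that case the relays can beamform, and the cut-set bound is tight within a factor $O(\log^4L)$. We show that this fails when phases are unknown to the transmitters. The additive approximations in [7], [8] give no information at rates well below one bit. Bounds sharper than the cut-set bound are known for one or two relays with separate digital links [9]–[11]. To our knowledge, the cut-set bound was the best available converse for the fading network considered here.

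Section V uses reverse hypercontractivity in the manner of Liu and Özgür [9]. It also uses the product form of interactive transcripts, as in distributed estimation [12], [13]. These tools need separate messages from the relays. The direct way to obtain them is to split the destination noise into $L$ parts. This multiplies each $h_j$ by $L$ and, for equal gains, yields nothing better than the cut-set bound. The difficulty is real, since a fading channel does compute some functions of its inputs, such as their total energy [14]. Claim 3 overcomes it. A conclusion of a similar spirit, for typical functions over typical discrete channels, appears in [15].

Our first cooperation method is a one-bit analogue of bursty amplify-and-forward [5]. The second adapts the amplification of a small majority in [16]; see also back-and-forth beamforming [17].

### C. Organization

Section II gives the model. Section III presents two cooperation methods. Sections IV and V prove the upper bound. Section VI combines and discusses the results, and Section VII concludes. The appendices derive an inequality used in Section IV.

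## II. System model

The system has a PU source $P$, a PU destination $D$ and $L\ge2$ SUs.

### A. Physical layer model

At time $t$, the PU sends $X[t]$ and SU $j$ sends $X_j[t]$. Omitting $t$, the received signals are

$$Y_D=\sqrt d\,F_{PD}X+\sum_j\sqrt{h_j}\,F_{jD}X_j+Z_D,$$

$$Y_j=\sqrt{g_j}\,F_{Pj}X+\sqrt c\sum_{i\ne j}F_{ij}X_i+Z_j.$$

Here $g_j,h_j>0$ and $c,d\ge0$. All fading coefficients $F$ and noises $Z$ are $\mathcal{CN}(0,1)$, independent across links and time. Each receiver observes its incoming coefficients along with its signal. This is a symbol-interleaved version of the block fading model in [1]. The case $c=0$ describes SUs that do not hear each other. We write $H=\sum_jh_j$.

### B. Stable throughput

Time is divided into frames of $n$ symbols. When its queue is nonempty, $P$ encodes a packet $W$, uniform on a finite set $\mathcal W$. Each $X_j[t]$ is an arbitrary function of the earlier observations of SU $j$ in that frame. Nodes may use private and shared randomness. Each node has expected energy at most $n$ per busy frame. The frame ends with an ACK or NACK, and a failed packet is attempted afresh.

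Let $p_s$ be the success probability of a frame. Under Bernoulli arrivals, the queue is stable for arrival rates below $p_s$ and unstable above it [18]. The stable throughput is thus $p_s\log|\mathcal W|/n$ nats per symbol. We define

$$\mu^*=\limsup_{n\to\infty}\ \sup_{\text{protocols}}\ \frac{p_s\log|\mathcal W|}{n}.$$

### C. Spectrum sensing and access

In the upper bound, SUs know that the frame is busy and may be full-duplex. An SU that misdetects and sends its own data follows one of the permitted rules, so imperfect sensing is covered. In the lower bounds, SUs are half-duplex. A pilot of $\lceil\sqrt n\rceil$ symbols makes their sensing errors vanish without affecting the rate.

### D. Notation and Gaussian inequalities

Logarithms are natural. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute unless stated otherwise. The Euclidean norm is $|\cdot|$. The function $\tau$ is nondecreasing in each gain and homogeneous of degree one.

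For a standard real or complex Gaussian vector $N$, let $T_\rho\alpha(z)=E\,\alpha(\rho z+\sqrt{1-\rho^2}N)$. We use two known inequalities. A polynomial $G$ of degree $v$ in the real coordinates of $N$ satisfies [19, Ch. 5]

$$\|G\|_p\le(p-1)^{v/2}\|G\|_2,\qquad p\ge2.\tag{2}$$

For bounded $\alpha\ge0$ and $0<\rho<1$, Borell's reverse hypercontractivity [20], [9, Lemma 2] gives

$$E\log T_\rho\alpha(N)\ge\frac{1}{1-\rho^2}\log E\,\alpha(N)^{1-\rho^2}.\tag{3}$$

## III. Cooperation methods and their throughput

In both methods, SUs vote on individual code symbols and never decode a packet. Each method creates a memoryless channel with input $b\in\{-1,1\}$, over which the PU uses a capacity-achieving code.

### A. Single vote cooperation

The PU repeats $b$ for $N$ symbols. SU $j$ takes the sign $b_j$ of its matched filter output. All SUs then repeat their votes simultaneously for $N$ symbols.

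**Claim 1.** *For all gains,* $\ \mu^*\gtrsim\min(1,d)+\tau(g,h)/(1+H)$.

*Proof.* The direct link alone gives $E\log(1+d|F_{PD}|^2)\gtrsim\min(1,d)$. For the second term, put $h'=h/(1+H)$, $\tau'=\tau(g,h')$ and $N=\lceil1/\tau'\rceil$. Then $\tau(g,h)/(1+H)\le\tau'\le\sum_jh'_j<1$.

Given $b$, the votes are independent with means $b\beta_j$. Here $\beta_j=E\operatorname{erf}\sqrt{g_j\Gamma}$, where $\Gamma$ is a sum of $N$ independent unit exponentials. The Paley–Zygmund inequality gives $\Pr[\Gamma\ge N/2]\ge1/8$. Hence $\beta_j^2\gtrsim\min(1,Ng_j)$.

For real weights $v_j$, the destination forms

$$T=\frac1N\sum_t\operatorname{Re}\Big(Y_D[t]\sum_jv_j\overline{F_{jD}[t]}\Big).$$

Given the votes, $T$ has mean $\sum_jv_j\sqrt{h_j}b_j$ and variance at most $(1+H)|v|^2/N$. Therefore

$$E[T|b]=b\sum_jv_j\sqrt{h_j}\beta_j,\qquad\operatorname{Var}(T|b)\le\sum_jv_j^2\Big(h_j+\frac{1+H}N\Big).$$

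With the best weights, the ratio of squared mean to variance is at least

$$\sum_j\beta_j^2\frac{Nh_j'}{1+Nh_j'}\gtrsim\sum_j\min(1,Ng_j)\min(1,Nh'_j)\ge1.$$

For uniform $b$, the correlation of $b$ and $T$ is thus bounded below. Pinsker's inequality gives $I(b;T)\ge\frac12E(E[b|T])^2\gtrsim1$. Each input uses $2N\le4/\tau'$ symbols. ∎

### B. Recurrent vote cooperation

We form two groups of $\ell=\lfloor L/2\rfloor$ SUs. The first group votes on the PU symbol as above. The groups then alternate: one transmits its votes, and each member of the other votes on their sum. The last round is received by $D$.

**Claim 2.** *If $\min(g_j,h_j,c)\ge s>0$ for all $j$, then* $\mu^*\gtrsim\min(1,Ls)/\log L$.

*Proof.* Decrease $s$ if necessary so that $\sigma=\ell s\le1$. SUs scale their signals so that each intended link has SNR $s$. If $\ell\le100$, the method of Claim 1 with one active SU suffices. Assume $\ell>100$, and let each round last $N=\lceil1600/\sigma\rceil$ symbols. By symmetry, take $b=1$.

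Suppose the transmitted votes have average $m\ge0$. A listener knows $G=\ell^{-1/2}\sum_jF_j$, the normalized sum of its coefficients from the transmitting group. It receives

$$Y=\sqrt\sigma\,mG+\sqrt{\sigma(1-m^2)}\,G'+Z,$$

where $G,G',Z$ are independent $\mathcal{CN}(0,1)$. It votes the sign of $\sum_t\operatorname{Re}(\overline{G[t]}Y[t])$. The effective noise has variance at most 2, and $\Gamma=\sum_t|G[t]|^2$ satisfies $\Pr[\Gamma<N/2]\le4/N$. So its expected vote is at least

$$E\operatorname{erf}\big(m\sqrt{\sigma\Gamma/2}\big)\ge(1-4/N)\operatorname{erf}(20m)\ge0.99\min(1,10m).\tag{4}$$

The listeners' votes are conditionally independent. Votes on the PU transmission satisfy (4) with $m=\ell^{-1/2}$.

Put $m_i=2^i/\sqrt\ell$. Suppose $m_i<0.1$ and a round starts with $m\ge m_i$. The new average has mean at least $9m_i$ and variance at most $1/\ell$. By Chebyshev's inequality, it falls below $m_{i+1}$ with probability at most $4^{-i}/49$. These probabilities sum to less than $0.03$.

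After $O(\log L)$ rounds, the average is therefore at least $0.1$ with probability at least $0.97$. By (4), the final vote at $D$ is wrong with probability less than $0.04$. We obtain a binary symmetric channel of constant capacity using $O(\sigma^{-1}\log L)$ symbols per input. ∎

## IV. Throughput analysis - Link to the primary destination

Fix an integer $k\ge3$. Let $Q_\kappa$ round real and imaginary parts toward zero to multiples of $2^{-\kappa}$. We compare two channels whose input $x\in\mathbb C^L$ lies on the grid $\mathbb G=Q_k(\mathbb C)^L$.

The *fading channel* outputs $\mathcal Y=(F,Y)$, where $Y=\sum_jF_jx_j+Z$ and all $F_j$ and $Z$ are independent $\mathcal{CN}(0,1)$.

A *sketch* selects each pair $(j,\kappa)$, $0\le\kappa\le k$, independently with probability $4^{-\kappa}$. It outputs the selected pairs and their values $Q_\kappa(x_j)$. Each value depends on one SU only, and a weak SU almost always reports zero.

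**Claim 3.** *There is $K=O(k^{19})$ with the following property. Let $A$, $B$ and $x[1],\dots,x[n]\in\mathbb G$ have any joint law, with $A$ taking finitely many values. Let $\mathcal Y[t]$ be the fading output and $\mathcal V[t]$ consist of $K$ sketches of $x[t]$, all generated with fresh randomness. Then*

$$I(A;\mathcal Y^n|B)\le I(A;\mathcal V^n|B)+O(e^{-k/12})\sum_{t=1}^n\big(1+E|x[t]|^2\big).\tag{5}$$

*Proof.* For a law $\nu$ of $x$ and $f:\mathbb G\to[-1,1]$, put

$$\Psi_Y(\nu)=E\big(E[f(x)|\mathcal Y]\big)^2,\qquad\mathcal E(\nu)=1+E|x|^2.$$

Define $\Psi_J(\nu)$ in the same way, with $J$ independent sketches in place of $\mathcal Y$. The appendices prove that, for all $\nu$ and $f$,

$$\Psi_Y(\nu)\le25k^2\,\Psi_{K_0}(\nu)+\epsilon\,\mathcal E(\nu),\qquad K_0=O(k^{16}),\quad\epsilon=O(k^7e^{-k}).\tag{6}$$

*1) Removing the factor $25k^2$.* Let $a_i=\Psi_{iK_0}(\nu)$. Condition on $iK_0$ sketches. Apply (6) to the posterior law and to half the difference between $f$ and its posterior mean. Averaging gives

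$$\Psi_Y-a_i\le25k^2(a_{i+1}-a_i)+4\epsilon\mathcal E.$$

Thus $\Delta_i=\Psi_Y-a_i-4\epsilon\mathcal E$ satisfies $\Delta_{i+1}\le(1-1/(25k^2))\Delta_i$ and $\Delta_0\le1$. With $K=25k^3K_0$ and $\epsilon'=4\epsilon+e^{-k}$, we get

$$\Psi_Y(\nu)\le\Psi_K(\nu)+\epsilon'\mathcal E(\nu).\tag{7}$$

*2) One symbol.* We pass from quadratic quantities to relative entropy by integration, as in [21]. Take $n=1$ and omit $B$. Let $\nu$ be the law of $x$ and $\nu^a$ its law given $A=a$. For either channel, let $p$ and $q$ be the output densities under $\nu^a$ and $\nu$. Put

$$J(z)=\int\frac{(p-q)^2}{(1-z)p+zq},\qquad\nu_z=(1-z)\nu^a+z\nu.$$

The derivative of $D(p\,\|\,(1-z)p+zq)$ is $zJ(z)$. Hence $D(p\|q)=\int_0^1zJ(z)\,dz$.

For $f=z\,d\nu/d\nu_z\in[0,1]$, we have $\Psi(\nu_z)=z^2+z^2(1-z)^2J(z)$. Let $\zeta=e^{-k/4}$. By (7), for $\zeta\le z\le1-\zeta$,

$$zJ_{\mathcal Y}(z)\le zJ_{\mathcal V}(z)+\epsilon'\zeta^{-3}\mathcal E(\nu_z).$$

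The average of $\mathcal E(\nu_z)$ over $a$ is $\mathcal E(\nu)$.

It remains to bound the two end intervals for the fading channel. The integral over $[0,\zeta]$ is at most $-\log(1-\zeta)\le2\zeta$. The integral over $[1-\zeta,1]$ is at most $\int p\log(1+\zeta p/q)$. Take densities relative to the law of $F$ times Lebesgue measure, so that $p\le1/\pi$. By $\log(1+u)\le3u^{1/3}$ and Hölder's inequality, the average of the last bound over $a$ is at most

$$3(\zeta/\pi)^{1/3}\int q^{2/3}\le3\zeta^{1/3}\big(1+E|Y|^2\big)^{2/3}\le6\zeta^{1/3}\mathcal E(\nu).$$

Here we used $\int_{\mathbb C}(1+|y|^2)^{-2}dy=\pi$. Adding the three intervals proves (5) for one symbol. The error is affine in $\nu$, so side information may be added by conditioning.

*3) Many symbols.* Apply the one-symbol bound at time $t$, with side information $(B,\mathcal Y^{t-1},\mathcal V_{t+1}^n)$. The chain rule gives

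$$I(A;\mathcal Y^t,\mathcal V_{t+1}^n|B)\le I(A;\mathcal Y^{t-1},\mathcal V_t^n|B)+O(e^{-k/12})\big(1+E|x[t]|^2\big).$$

Summing over $t$ proves (5). ∎

## V. Throughput analysis - Arbitrary cooperation

Define

$$r_j=h_j+Lc,\qquad\Lambda=\log\Big(2+L+\sum_j(g_j+h_j)+\frac1{\tau(g,h)}\Big).$$

**Theorem 4.** *In the model of Section II, for all gains,*

$$\mu^*\le2d+O(\Lambda^{21})\,\tau(g,r).$$

*Proof.* Put $k=\lceil24\Lambda\rceil$ and $\theta=2\tau(g,r)$. Fix a protocol, and let $I_D$ be the mutual information between $W$ and all observations of $D$. Fano's inequality gives $p_s\log|\mathcal W|\le I_D+\log2$. It suffices to bound $I_D/n$.

*1) Signals at the SUs.* Split $\sqrt2Z_j$ into two independent unit noises, so that

$$\sqrt2Y_j=\big[\sqrt{2g_j}F_{Pj}X+Z_j'\big]+\Big[\sqrt{2c}\sum_{i\ne j}F_{ij}X_i+Z_j''\Big].$$

We generate both brackets from stronger observations. All new noises are independent $\mathcal{CN}(0,1)$.

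Let $O_j[t]=\sqrt{2kg_j}X[t]+N_j[t]$. When $|F_{Pj}|^2\le k$, the first bracket is obtained by adding independent noise to $F_{Pj}O_j/\sqrt k$. The first brackets at all other pairs $(j,t)$ are generated with their own noises and collected in $O^+$.

Let $\mathbf F[t]$ be the zero-diagonal matrix of fading coefficients between SUs. Its operator norm satisfies $E\|\mathbf F\|^2\lesssim L$ [22, Sec. 4.4]. Give every SU all the signals

$$B_j[t]=\sqrt{2c}\,\|\mathbf F[t]\|\,X_j[t]+N_j'[t].$$

The vector of second brackets is $\mathbf FB/\|\mathbf F\|$ plus independent noise of covariance $I-\mathbf F\mathbf F^*/\|\mathbf F\|^2$.

Let $\Omega_0$ contain the fading at the SUs, these added noises and all protocol randomness. Then $X_j[t]$ is a function of $(O_j,B^{t-1},O^+,\Omega_0)$. The joint law of the packet and all transmitted signals is unchanged.

*2) Signal at the destination.* Put $x_j=Q_k(\sqrt{2h_j}X_j)$. Splitting the noise again, write $\sqrt2Y_D=Y+Y^\circ$, where $Y=\sum_jF_{jD}x_j+Z$. The term $Y^\circ$ contains the direct signal, the rounding errors and a unit noise. Its average signal power is at most $2d+2L4^{-k}$. It therefore adds at most that much information per symbol.

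Apply Claim 3 with side information $(B^n,\Omega_0)$. Let $\Omega$ consist of $\Omega_0$ and the selected pairs of all sketches. Let $\Pi$ consist of $B^n$ and all reported values. Since $\Omega$ is independent of $W$,

$$I_D\le I(W;\Pi|\Omega)+n\big[2d+2L4^{-k}+O(e^{-k/12})(1+2H)\big].\tag{8}$$

Introduce one more observation, $U[t]=\sqrt{4k\theta}\,X[t]+N[t]$. We have $E\big[|F|^2\mathbf 1\{|F|^2>k\}\big]=(k+1)e^{-k}$, and $X$ is independent of the fading. Bounding the information in $(U,O^+)$ by its signal energy gives

$$I(W;\Pi|\Omega)\le n\Big[4k\theta+2(k+1)e^{-k}\sum_jg_j\Big]+I(W;\Pi|U,O^+,\Omega).\tag{9}$$

*3) Product form.* Fix $(O^+,\Omega)$. Given $O_1,\dots,O_L$, the density of $\Pi$ is $\prod_ja_j(O_j,\Pi)$. The factor $a_j$ is the product over $t$ of the Gaussian densities of $B_j[t]$, times the indicator that the values reported by SU $j$ are correct.

Given $W$ as well, the $O_j$ are independent. So $\Pi$ has density $\prod_j\bar a_j(\Pi)$, where $\bar a_j$ is the average of $a_j$ over $O_j$. The posterior of $O_j$ has density $a_j/\bar a_j$ relative to its prior.

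Define a reference factor $a_j^0$ as follows. Under it, the $B_j[t]$ are independent $\mathcal{CN}(0,1)$. Each value reported at level $\kappa$ is, independently, $2^{-\kappa}z$, where the Gaussian integer $z$ has probability proportional to $e^{-k|z|^2}$. The logarithm of the normalizing sum is at most $5e^{-k}$.

A product of factors remains a probability density when some factors are replaced by $a_j^0$, or are averaged over other laws of $O_j$. Indeed, each such product describes a sequential way of generating $\Pi$.

By causality, $X_j[t]$ is independent of $\mathbf F[t]$. Also $|2^\kappa Q_\kappa(x_j)|^2\le4^\kappa|x_j|^2$, and level $\kappa$ is selected with probability $4^{-\kappa}$. Hence

$$\frac1nE\log\frac{a_j}{a_j^0}\le R_j:=2cE\|\mathbf F\|^2+K\big[2k(k+1)h_j+7e^{-k}\big]\lesssim k^{21}(r_j+e^{-k}).$$

The expectation on the left is the sum of $E\log(a_j/\bar a_j)$ and $E\log(\bar a_j/a_j^0)$. Both are relative entropies, so

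$$0\le E\log\frac{a_j}{\bar a_j}\le nR_j,\qquad0\le E\log\frac{\bar a_j}{a_j^0}\le nR_j.\tag{10}$$

*4) Contribution of each SU.* We choose factors $q_j$ that depend only on $(\Pi,U,O^+,\Omega)$ and whose product is a density in $\Pi$. Then

$$I(W;\Pi|U,O^+,\Omega)\le\sum_jD_j,\qquad D_j=E\log(\bar a_j/q_j).$$

Since $\theta>\tau(g,r)$,

$$\sum_j\min(1,g_j/\theta)\min(1,r_j/\theta)<1.\tag{11}$$

There are three cases.

(i) *$g_j>\theta$.* Then $r_j<\theta$ by (11). Take $q_j=a_j^0$. By (10), $D_j\le nR_j$.

(ii) *$g_j\le\theta<r_j$.* Let $q_j$ be the average of $a_j$ with $O_j$ replaced by pure noise. Then $D_j$ is the relative entropy between the laws of $\Pi$ before and after this single replacement. Data processing gives $D_j\le2kg_jn$.

(iii) *$g_j,r_j\le\theta$.* Put $\rho^2=g_j/(2\theta)\le1/2$. Let $q_j$ be the average of $a_j$ with $O_j$ replaced by $\rho U+\sqrt{1-\rho^2}N'$, over fresh noise $N'$.

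Fix $(W,\Pi,O^+,\Omega)$ and put $\alpha(z)=a_j(\sqrt{2kg_j}X^n+z,\Pi)/\bar a_j$. The noise $N$ in $U$ is independent of the fixed variables. Moreover, $q_j/\bar a_j=T_\rho\alpha(N)$ and $E\alpha(N)=1$. By (3), and Jensen's inequality under the density $\alpha$,

$$-E\log T_\rho\alpha\le-\frac{\log E[\alpha\cdot\alpha^{-\rho^2}]}{1-\rho^2}\le\frac{\rho^2}{1-\rho^2}E[\alpha\log\alpha].$$

The average of $E[\alpha\log\alpha]$ over the fixed variables is $E\log(a_j/\bar a_j)$. By (10), $D_j\le nR_jg_j/\theta$.

*5) Summation.* In every case,

$$D_j\lesssim nk^{21}\big[\theta\min(1,g_j/\theta)\min(1,r_j/\theta)+e^{-k}\big].$$

By (11), $\sum_jD_j\lesssim nk^{21}(\theta+Le^{-k})$. Finally, $e^{-k/12}\le e^{-2\Lambda}\le\theta e^{-\Lambda}$, while $L$, $H$ and $\sum_jg_j$ are at most $e^\Lambda$. Substitution in (8) and (9) gives $I_D/n\le2d+O(k^{21})\theta$. ∎

## VI. Results and discussion

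### A. PU throughput

**Theorem 5.** *Consider the model of Section II.*

*(a) If $d\le1$, $H\le1$ and $c\le\min_jh_j/L$, then*

$$d+\tau(g,h)\ \lesssim\ \mu^*\ \lesssim\ d+\Lambda^{21}\tau(g,h).$$

*(b) Fix $a\ge1$. Let $g_j=h_j=s\in[L^{-a},L^{-1}]$ and $d\le s$. With constants depending only on $a$,*

$$\sqrt L+\frac{L\min(1,c/s)}{\log L}\ \lesssim\ \frac{\mu^*}{s}\ \lesssim\ \min\Big\{L,\ \big(\sqrt L+L\sqrt{c/s}\big)\log^{21}L\Big\}.$$

*Proof.* In (a), $r_j\le2h_j$, so $\tau(g,r)\le2\tau(g,h)$. Apply Claim 1 and Theorem 4.

For gains $g$ and $h$ that do not depend on $j$, (1) gives $\tau=\min\{Lg,Lh,\sqrt{Lgh}\}$. The lower bound in (b) follows from Claims 1 and 2. The total signal power at $D$ gives $\mu^*\le(L+1)s$. The other upper bound follows from Theorem 4, since $\tau(g,r)\le\sqrt{Ls(s+Lc)}$ and $\Lambda=O(a\log L)$. ∎

In case (b), the cut-set bound is of order $Ls$ for every $c$. Indeed, each cut is crossed by at least $L/2$ links leaving $P$ or at least $L/2$ links entering $D$. The cut-set bound therefore does not detect the value of overhearing. By Theorem 5, that value is a factor $L^{1/2+o(1)}$, even when the SUs hear each other no better than they hear the PU.

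### B. Comparison with [1]

In the block fading protocols of [1], a packet has rate $\log(1+\beta)$ and is decoded when the instantaneous SNR exceeds $\beta$. The PU sends it unaided until $D$ or some SU decodes it. In case (b), this occurs with probability at most $(L+1)e^{-\beta/s}$ per slot. For every $\beta$, the throughput is thus at most

$$\beta\min\{1,(L+1)e^{-\beta/s}\}\le s\log(L+1).$$

This bound persists if SUs may decode assisted retransmissions. The gains in case (b) are as follows.

| Cooperation | Throughput divided by $s$ |
|---|---|
| Packet retransmission as in [1] | at most $\log(L+1)$ |
| Best method, $c\le s/L$ | $L^{1/2+o(1)}$ |
| Best method, $c\ge s$ | $L^{1-o(1)}$ |

### C. SU throughput

A PU with load $\lambda$, served at rate $\mu>\lambda$, leaves a fraction $1-\lambda/\mu$ of frames idle. The SU throughput obtained in idle frames is proportional to this fraction. For long frames its best value is $1-\lambda/\mu^*$, which Theorem 5 bounds from both sides.

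### D. Limits of the analysis

The bounds need not match when $H$ is large, or when $c$ is polynomially separated from both $s/L$ and $s$ and lies between them. The upper bound is not proved for long coherence blocks or for feedback within a frame. The exponent 21 and the constants are not optimized. The results describe growth with $L$ and are not numerical estimates for small networks.

## VII. Conclusion

We bounded the stable throughput of a PU over all methods of secondary cooperation under fast Rayleigh fading. In the power-limited regime without overhearing, a single round of votes is optimal up to a polylogarithmic factor, apart from use of the direct link. With equal weak links, the best gain is $L^{1/2+o(1)}$. Overhearing at the same SNR raises it to $L^{1-o(1)}$.

## Appendix A: Derivation of estimates from a sketch

The following construction is a randomized telescoping sum, as in [23].

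**Claim 6.** *Fix $m\in\mathbb C^L$ and put $w=x-m$. One sketch yields unbiased estimates $\tilde w$ of $w$ and $\tilde e$ of $|w|^2$ such that, for every $x\in\mathbb G$,*

$$\operatorname{Cov}(\tilde w)\preceq32kI,\qquad\operatorname{Var}(\tilde e)\le128k|w|^2.$$

*Proof.* For $0\le\kappa<k$, let $w_{j,\kappa}$ be the point of least modulus in the closure of $\{z-m_j:Q_\kappa(z)=Q_\kappa(x_j)\}$. Put $w_{j,k}=w_j$ and $w_{j,-1}=0$. The rounding cells are nested. Hence $Q_\kappa(x_j)$ determines $w_{j,\kappa}$ and $w_{j,\kappa-1}$, and

$$|w_{j,\kappa}|\le|w_j|,\qquad|w_{j,\kappa}-w_{j,\kappa-1}|^2\le32\cdot4^{-\kappa}\quad(\kappa\ge1).$$

With sums taken over selected pairs only, define

$$\tilde w_j=\sum_\kappa4^\kappa(w_{j,\kappa}-w_{j,\kappa-1}),\qquad\tilde e=\sum_{j,\kappa}4^\kappa\big(|w_{j,\kappa}|^2-|w_{j,\kappa-1}|^2\big).$$

The expectations telescope. Level zero is always selected and adds no variance. Each other pair adds variance at most $32$ to $\tilde w_j$ and at most $128|w_j|^2$ to $\tilde e$. Independence of the selections completes the proof. ∎

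## Appendix B: Derivation of (6) for nearly orthogonal inputs

Put $\eta=(100k)^{-2}$ and $K_1=512k^4$.

**Claim 7.** *Let $x,x'$ be independent with law $\nu$. Suppose that, for some $m\in\mathbb C^L$ and $S\ge1$, the vectors $w=x-m$ and $w'=x'-m$ satisfy*

$$(1-\eta)S\le1+|w|^2\le S\ \text{ a.s.},\qquad\Pr\big[|\langle w,w'\rangle|>\eta S\big]\le(4\eta)^k/S^2.$$

*Then $\Psi_Y(\nu)\le25k^2\Psi_{K_1}(\nu)+2e^{-k}$.*

*Proof.* *1) Hermite expansion.* The output $\mathcal Y$ is equivalent to $\big(F,(Y-\sum_jF_jm_j)/\sqrt S\big)$. Given $x$, this vector is $\mathcal{CN}(0,I+M)$, where

$$M=\begin{pmatrix}0&u\\u^*&a\end{pmatrix},\qquad u=\frac{\bar w}{\sqrt S},\qquad a=\frac{1+|w|^2}S-1\in[-\eta,0].$$

The Schur complements of $I+M$ and $I-M$ are $1\pm a-|u|^2\ge1/S$. So $\|M\|<1$ and $\det(I-M^2)\ge S^{-2}$.

Let $\varphi_M$ be the density of this law relative to $\gamma=\mathcal{CN}(0,I)$. Use primes for quantities belonging to $x'$, and put $b=(u')^*u$. Gaussian integration gives $\langle\varphi_M,\varphi_{M'}\rangle=\det(I-MM')^{-1}$ in $L^2(\gamma)$. In particular, $\|\varphi_M\|_2\le S$.

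The function $\varphi_M$ is even. Let $\varphi_M^{(v)}$ be its Hermite component of degree $2v$, and put $\chi_v=\langle\varphi_M^{(v)},\varphi_{M'}^{(v)}\rangle$. Since $T_\rho\varphi_M=\varphi_{\rho^2M}$,

$$\sum_v\chi_vz^v=\frac1{\det(I-zMM')}=\frac1{(1-zb)(1-z\bar b)-zaa'}.$$

Expanding,

$$\chi_v=\sum_{i+i_1+i_2=v}\binom{i+i_1}{i}\binom{i+i_2}{i}(aa')^i\,b^{i_1}\bar b^{\,i_2}.\tag{B.1}$$

If $|b|\le\eta$, then $|\chi_v|\le2(4\eta)^v$. To see this, replace $b$ by $\eta$ and $aa'$ by $\eta^2$, and evaluate the series at $z=1/(4\eta)$. For every pair $x,x'$, Cauchy–Schwarz gives $\sum_v|\chi_v|\le S^2$. The hypothesis therefore implies

$$E|\chi_v|\le3(4\eta)^v\quad(v\le k),\qquad\sum_{v>k}E|\chi_v|\le2(4\eta)^k.\tag{B.2}$$

Put $p=E\varphi_M$ and $q=E[f(x)\varphi_M]$. Their components $p^{(v)}$ and $q^{(v)}$ have squared norms at most $E|\chi_v|$. Since $|q|\le p$,

$$\Psi_Y(\nu)=\int\frac{q^2}p\,d\gamma\le2\|q\|_2^2+\tfrac12\gamma(p<\tfrac12).\tag{B.3}$$

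*2) Lower tail of $p$.* We have $p^{(0)}=1$. By (2) and (B.2),

$$\Big\|\sum_{v=1}^kp^{(v)}\Big\|_k\le\sqrt3\sum_{v\ge1}(2k\sqrt\eta)^v=\frac{\sqrt3}{49}.$$

By Markov's inequality, this sum exceeds $1/4$ in modulus with probability at most $e^{-k}$. By (B.2), the sum over $v>k$ does so with probability at most $32(4\eta)^k\le e^{-k}$. Thus $\gamma(p<1/2)\le2e^{-k}$.

*3) Norm of $q$.* Define the tensors $\Xi_{i,i_1,i_2}=E[f(x)\,a^iu^{\otimes i_1}\otimes\bar u^{\otimes i_2}]$. We have $\|q^{(v)}\|_2^2=E[f(x)f(x')\chi_v]$. By (B.1) and (B.2),

$$\|q\|_2^2\le\sum_{i+i_1+i_2\le k}k^{2i}|\Xi_{i,i_1,i_2}|^2+2(4\eta)^k.\tag{B.4}$$

Divide the $K_1$ sketches, denoted by $V$, into $k$ equal groups. Averaging the estimates of Claim 6 within a group gives unbiased estimates $\tilde u$ and $\tilde a$ with

$$E[\tilde u\tilde u^*|x]\preceq(1+1/k)I,\qquad E[\tilde a^2|x]\le\eta^2+\frac1{4k^2}\le\frac1{2k^2}.$$

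Use a different group for each factor of $a^iu^{\otimes i_1}\otimes\bar u^{\otimes i_2}$. The resulting estimate $\tilde\Xi$ is unbiased given $x$. Its conditional second-moment matrix is a tensor product, with operator norm at most $e(2k^2)^{-i}$. For every unit tensor $\Phi$, Cauchy–Schwarz now gives

$$|\langle\Phi,\Xi_{i,i_1,i_2}\rangle|^2=\big|E\big[E[f|V]\,\langle\Phi,\tilde\Xi\rangle\big]\big|^2\le e(2k^2)^{-i}\,\Psi_{K_1}(\nu).$$

The sum in (B.4) is thus at most $2e(k+1)^2\Psi_{K_1}(\nu)$. Substitute in (B.3), and use $4e(k+1)^2\le25k^2$ and $4(4\eta)^k\le e^{-k}$. ∎

## Appendix C: Derivation of (6) for arbitrary inputs

We use sketches to place $x$ in successively smaller balls. When no smaller ball is found, the remaining law satisfies Claim 7.

For either channel, extend $\Psi$ to finite measures by

$$\Psi(\nu)=\sup_{|G|\le1}\int E[\,2f(x)G-G^2\mid x\,]\,d\nu(x),$$

where $G$ ranges over real functions of the output. This agrees with the earlier definition for probability measures. It is homogeneous and subadditive in $\nu$. The integrand lies in $[-3,1]$. Writing $|\nu|$ for total mass, we get

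$$0\le\Psi(\nu)\le|\nu|,\qquad\Psi(\nu)\le\Psi(\nu+\nu')+3|\nu'|.\tag{C.1}$$

Let $S_i=(1-\eta^2/4)^{-i}$, and let $i^*=O(k^5)$ be the first index with $S_i\ge e^k$.

**Claim 8.** *There is $K_2=O(k^{11})$ such that the following holds for $0\le i\le i^*$ and every $m\in\mathbb C^L$. If a probability measure $\nu$ is supported on $\{1+|x-m|^2\le S_i\}$, then*

$$\Psi_Y(\nu)\le25k^2\Psi_{K_1+iK_2}(\nu)+76\,ik^2e^{-k}.$$

*Proof.* We use induction on $i$. For $i=0$, the law is a point mass and the bound is immediate. Let $i\ge1$ and $S=S_i\le2e^k$.

*1) Candidate centers.* Call $x,x'$ *aligned* if $|\langle x-m,x'-m\rangle|>\eta S$. To $x'$ associate the four centers

$$m'=m+\frac{\eta}{\sqrt2}\,\omega(x'-m),\qquad\omega^4=1.$$

If $x,x'$ are aligned points of the support, one of these centers satisfies

$$1+|x-m'|^2\le S-\eta^2S+\eta^2S/2=(1-\eta^2/2)S.$$

Draw $J=\lceil e^{2k}S^2(4\eta)^{-k}\rceil$ independent points from $\nu$. Let $\mathcal M$ list $m$ and all their associated centers. Let $\mathcal G$ be the set of $x$ in the support with $1+|x-m'|^2>(1-\eta^2/2)S$ for every $m'\in\mathcal M$.

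If the points aligned with $x$ have mass $y$, then $x\in\mathcal G$ with probability at most $(1-y)^J$. Since $y(1-y)^J\le1/J$, we can fix a list for which

$$(\nu\otimes\nu)\{x\in\mathcal G,\ x\text{ and }x'\text{ aligned}\}\le1/J.\tag{C.2}$$

*2) Choosing a center.* For $m'\in\mathcal M$, we have $|x-m'|^2\le4S$. By Claim 6 and Chebyshev's inequality, an average over $O(k/\eta^4)$ sketches estimates $|x-m'|^2$ within $\eta^2S/8$ with probability at least $3/4$. Take the median of $O(k+\log|\mathcal M|)=O(k^2)$ such averages, using the same sketches for all centers. By a union bound, $K_2=O(k^{11})$ sketches make all estimates accurate with probability at least $1-e^{-k}$, for every $x$ in the support.

Let the label $l\ge1$ be the position of the first center whose estimate of $1+|x-m'|^2$ is at most $(1-3\eta^2/8)S$. Put $l=0$ if there is none. Define

$$\nu_l(dx)=\Pr[\text{label }l\mid x]\,\nu(dx),$$

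$$\nu_l'(dx)=\Pr[\text{label }l,\text{ all estimates accurate}\mid x]\,\nu(dx).$$

Then $\sum_l|\nu_l-\nu_l'|\le e^{-k}$.

*3) Bounding the parts.* For $l\ge1$, the measure $\nu_l'$ is supported on $\{1+|x-m'|^2\le S_{i-1}\}$, where $m'$ is the $l$th center. The induction hypothesis applies after normalization.

For $l=0$, we have $\nu_0'\le\nu|_{\mathcal G}$. If $|\nu_0'|\le e^{-k}$, then $\Psi_Y(\nu'_0)\le e^{-k}$. Otherwise its normalization satisfies the hypotheses of Claim 7. The norm condition holds because $m\in\mathcal M$, and the inner product condition follows from (C.2).

Put $K'=K_1+(i-1)K_2$. Subadditivity and (C.1) give

$$\Psi_Y(\nu)\le e^{-k}+\sum_l\Psi_Y(\nu_l')\le25k^2\sum_l\Psi_{K'}(\nu_l)+\big[76(i-1)k^2+75k^2+3\big]e^{-k}.$$

The last sum is the mean square of the posterior mean of $f$, given the label and $K'$ fresh sketches. The label is a function of $K_2$ sketches, so this sum is at most $\Psi_{K'+K_2}(\nu)$. This completes the induction. ∎

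Finally, let $\nu$ be arbitrary. By Markov's inequality, its mass outside $\{1+|x|^2\le S_{i^*}\}$ is at most $e^{-k}\mathcal E(\nu)$. Apply Claim 8 to the part inside this ball and (C.1) to the remainder. This proves (6), with $K_0=K_1+i^*K_2=O(k^{16})$ and $\epsilon=O(k^7e^{-k})$.
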